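# WHAT BEST APPROXIMATION COSTS AT A POINT: A SHARP LOWER BOUND FOR LOCATION MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tortorella and O'Bryan estimate a prior by projecting a density estimator on the convex set of mixtures, and they ask whether the projection inherits uniform convergence. We study the $L^2$ projection for location mixtures with priors on $[0,1]$. If the kernel is only bounded and continuous, the answer is no. For each $r>0$ we then construct a kernel of Hölder–Zygmund smoothness $r$ for which a given window estimator of high enough order attains the pointwise rate $n^{-r/(2r+1)}$, while its projection has maximal risk at least of order $n^{-r/(2r+2)}$ at the origin, for every nonrandom bandwidth in $[0,1]$. The nonparametric maximum likelihood estimator obeys the same lower bound. The exponent is sharp: under a weighted smoothness condition of order $r$, it gives an upper bound in the uniform norm for undersmoothed projections and, with a positivity condition, for maximum likelihood.

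*AMS Subject Classifications:* Primary 62G07, 62G20; secondary 41A50.

*Key words and phrases.* Prior distribution, metric projection, maximum likelihood, uniform convergence.

## 1. Introduction.

Let $X=Y+Z$, where $Y$ and $Z$ are independent and $Z$ has a known density $k$, the *kernel*. The distribution $G$ of $Y$, the *prior*, is an unknown member of the set $\mathcal D$ of distributions on $[0,1]$. Then $X$ has density

$$f_G(x)=KG(x)=\int k(x-u)\,dG(u). \tag{1.1}$$

From independent observations $X_1,\dots,X_n$, Tortorella and O'Bryan [11] form a density estimator $f_n$, pass to the nearest point $Pf_n$ of the convex set $K(\mathcal D)$, and estimate $G$ by $K^{-1}Pf_n$. We take nearest points in $L^2(\mathbb R)$. Theorem 4.1 of [11] says that in this norm the projection costs nothing:

$$\|Pf_n-f_G\|_2\le\|f_n-f_G\|_2 . \tag{1.2}$$

The closing section of [11] leaves open what happens to uniform and almost everywhere convergence. We determine how much of (1.2) survives in the uniform norm and at a single point.

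Suppose $k$ has smoothness $r$, in the sense of condition (H1) below. A suitable window estimator has error of order $n^{-r/(2r+1)}$ at each point and $(n^{-1}\log n)^{r/(2r+1)}$ uniformly [6, §5.1]. Given $r$ and the window, we construct a kernel for which the projected estimator has maximal risk at least of order

$$n^{-r/(2r+2)} \tag{1.3}$$

at the origin. This holds for all large $n$, for every nonrandom bandwidth in $[0,1]$, and over every nonempty open set of priors. It also holds for the maximum likelihood estimator. The order (1.3) is attained by maximum likelihood and by projections with small bandwidth. As a corollary, the counterpart of (1.2) in the uniform norm is a Hölder inequality whose best exponent is $2r/(2r+1)$.

The example has a simple plan. One part of the kernel lets an estimator fit the sampling noise, provided the estimated prior is spread out. The true prior lies on a thin set which this part can hardly see, so the estimator moves mass off that set. A second part of the kernel is matched to the set. It adds the many small displacements with a common sign at the origin, while contributing very little in $L^2$.

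In §2 we treat convergence without a rate, and in §3 we prove the upper bounds. The kernel is constructed in §4, and the lower bounds are proved in §5. Earlier work is discussed in §6.

## 2. Convergence without a rate.

We give $\mathcal D$ the weak topology, which is compact and metrizable. If $k$ is bounded and continuous and $K$ is injective on $\mathcal D$, then $K$ is a homeomorphism onto its image in $L^2$. So if $f_n\to f_G$ in $L^2$, (1.2) gives $K^{-1}Pf_n\to G$, and hence $Pf_n\to f_G$ at every point. Uniform convergence, however, can be lost.

**PROPOSITION 2.1.** *There are a bounded continuous kernel with $K$ injective on $\mathcal D$, a prior $G$, and densities $f_j$ tending to $f_G$ uniformly and in $L^2$, such that $Pf_j$ does not tend to $f_G$ uniformly.*

**Proof.** We ignore a normalizing factor. Let $k$ be a sum of triangular spikes of height 1, the $j$th centred at $3j$ with half-width at most $2^{-j}$. Let $k_j$ be the sum of the first $j$ spikes. Convolution with $k_j$ is injective on $\mathcal D$, since $\hat k_j$ is entire and not zero. The same is true of $k$, because $k*G$ determines $k_1*G$.

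Given $k_j$, choose $u_j\in(0,1)$ so that $k_j(\cdot-u_j)-k_j$ has uniform and $L^2$ norms at most $1/j$. By compactness there is $\varepsilon_j>0$ such that
$$\|k_j*G'-k_j(\cdot-u_j)\|_2\le\varepsilon_j\quad\text{implies}\quad G'([0,u_j/2])\le\tfrac12 .$$
Make the later half-widths less than $u_j/2$, and so small that $\|k-k_j\|_2\le\varepsilon_j/4$.

Let $G$ be the unit mass at 0, and put $f_j=k_j(\cdot-u_j)+k-k_j$. Then $\|Pf_j-f_j\|_2\le\|k(\cdot-u_j)-f_j\|_2\le\varepsilon_j/2$, so the implication applies to $G'=K^{-1}Pf_j$. Hence $Pf_j(3j+3)\le1/2$, whereas $f_G(3j+3)=1$. ∎

## 3. Rate of convergence of the estimators.

Fix $r>0$, an integer $m\ge r+1$, and a *window* $\phi$. By this we mean an even function of bounded variation, supported in $[-\frac12,\frac12]$, with $\int\phi=1$ and $\int x^i\phi=0$ for $0<i<m$. Put $\phi_b=b^{-1}\phi(\cdot/b)$ for $0<b\le1$, and let $\phi_0$ be the unit mass at 0. For $b>0$ the window estimator is $f_n=n^{-1}\sum_i\phi_b(\cdot-X_i)$.

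Let $\omega$ be a positive integrable function with $\omega(x)\le C\omega(y)$ whenever $|x-y|\le1$. We use two conditions.

(H1) $k$ is continuous, $k\le C\omega$, and on each interval of length $t\le1$ the function $k$ differs from a polynomial of degree less than $m$ by at most $Ct^r\omega$.

(H2) $k\ge c\omega$.

Condition (H1) is a weighted Hölder–Zygmund condition. Every compactly supported kernel of class $C^r$ satisfies it. We assume (H1) throughout, and (H2) whenever likelihood is discussed. In this section $c$ and $C$ denote positive constants depending only on $r,m,\phi,\omega$ and the constants in these conditions.

If a signed measure $\nu$ lies on a subinterval of $[-1,1]$ of length $t\le 1$ and annihilates the polynomials of degree less than $m$, then (H1) gives

$$|k*\nu|\le Ct^r\,|\nu|(\mathbb R)\,\omega. \tag{3.1}$$

In particular $|\phi_b*f_G-f_G|\le Cb^r\omega$.

Write $M_ny=n^{-1}\sum_i y(X_i)$ and $My=\int yf_G$. Consider the two criteria

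$$L(G')=2M_n(\phi_b*f_{G'})-\|f_{G'}\|_2^2,\qquad L(G')=M_n\log f_{G'} .$$

Let $\hat G$ be any measurable choice which comes within $1/n$ of the maximum of $L$ on $\mathcal D$, and put $\hat f=K\hat G$. We call $\hat f$ a *least squares estimator with bandwidth $b$* in the first case and a *maximum likelihood estimator* in the second. For $b>0$ the first criterion equals $\|f_n\|_2^2-\|f_n-f_{G'}\|_2^2$. So the definition includes $Pf_n$, and also the projections on the finite simplexes of [11] when their grids are fine enough.

We treat the two cases together. Put $\Gamma(G')=L(G')-L(G)$, $\Delta=f_{G'}-f_G$ and $z=T\Delta$, where:

- for least squares, $T\Delta=2\phi_b*\Delta$, $\ell(z)=z$, and $\beta=\|\phi_b*f_G-f_G\|_2$;
- for likelihood, $T\Delta=\Delta/f_G$, $\ell(z)=\log(1+z)$, and $\beta=0$.

In both cases $\|Ty\|_\infty\le C\|y/\omega\|_\infty$, and

$$\Gamma\le(M_n-M)\ell(z)-2cMz^2-c\|\Delta\|_2^2+2\beta^2, \tag{3.2}$$
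$$\Gamma\ge(M_n-M)z-CM_nz^2-2\|\Delta\|_2^2-\beta^2 . \tag{3.3}$$

For least squares these follow from $Mz^2\le C\|\Delta\|_2^2$ and the identity
$$\Gamma=(M_n-M)z+2\langle\phi_b*f_G-f_G,\Delta\rangle-\|\Delta\|_2^2 .$$
For likelihood, $1+z$ lies between positive constants, so $z-Cz^2\le\ell(z)\le z-cz^2$. Moreover $Mz=0$ and $Mz^2\ge c\|\Delta\|_2^2$.

**LEMMA 3.1.** *For $G,G'\in\mathcal D$ we have $\|\Delta\|_\infty\le C\|\Delta\|_2^{2r/(2r+1)}$.*

**Proof.** Interpolation at $m$ equally spaced nodes is linear, and its error is at most a constant times the least possible error. So on any interval $I$ of length $t\le1$, $\Delta$ is within $Ct^r$ of a polynomial $p$ of degree less than $m$. Since $\sup_I|p|\le Ct^{-1/2}\|p\|_{L^2(I)}$, we get $\|\Delta\|_\infty\le C(t^{-1/2}\|\Delta\|_2+t^r)$. Optimize in $t$, using $\|\Delta\|_2\le C$. ∎

An *$r$-body* in a normed space is a sum $\mathcal B=\sum_{i\ge0}\mathcal B_i$, where $\mathcal B_i$ is the absolutely convex hull of at most $C2^i$ vectors of norm at most $C2^{-ir}$. For functions we use the norm $\|y/\omega\|_\infty$. A convex combination of three $r$-bodies lies in an $r$-body with a larger constant.

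**LEMMA 3.2.** *Let $E\subset[0,1]$ be a union of $D$ intervals, each of length $t/D$, where $t\le1$. There are a linear space $W$ of dimension at most $mD$ and an $r$-body $\mathcal B$ such that $k*\nu\in W+\tau t^r\mathcal B$ for every measure $\nu$ on $E$ of mass at most $\tau$.*

**Proof.** Cut each interval into $2^l$ equal parts. On each part interpolate $u\mapsto k(x-u)$ at $m$ equally spaced nodes, and call the result $k_l(x,u)$. The error is at most $Ct^r(D2^l)^{-r}\omega(x)$.

The functions $k_0(\cdot,u)$ span a space of dimension at most $mD$. On each part, $k_l-k_{l-1}$ is a polynomial in $u$, and so is a combination of its $m$ nodal values with bounded coefficients. There are $mD2^l$ nodal values, each of norm at most $Ct^r(D2^l)^{-r}$. Integrate against $\nu$, sum over $l$, and put $i=l+\lceil\log_2D\rceil$. ∎

**LEMMA 3.3.** *In a Euclidean space let $W$ be a subspace, $\mathcal B$ an $r$-body, and $\epsilon$ a vector of independent random signs. For $a>0$,*
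$$\mathbb E\sup_{z\in W+a\mathcal B}\big(\langle\epsilon,z\rangle-|z|^2\big)\le C\big(\dim W+a^{1/(r+1)}\big).$$

**Proof.** Decompose $z$ along $W$ and $W^\perp$. The first component contributes at most $\frac14\dim W$. The projection of $\mathcal B$ on $W^\perp$ is an $r$-body, so we may suppose $W=0$.

By Maurey's sampling argument [13, §2.6], the absolutely convex hull of $N$ vectors of norm at most 1 is covered by $\binom{2N+q}{q}$ balls of radius $q^{-1/2}$. Its metric entropy at radius $t$ is therefore at most $C_\alpha N^{1-\alpha}t^{-2\alpha}$ for each $\alpha\in(0,1)$.

Write $t=2^{-i_0(r+1/2)}$, and cover $\mathcal B_i$ at radius $ct2^{-\eta|i-i_0|}$. The entropy is at most
$$C\,2^{i_0}\,2^{(i-i_0)(1-\alpha(2r+1))+2\alpha\eta|i-i_0|}.$$
Take $\alpha<1/(2r+1)$ for $i\le i_0$, take $\alpha>1/(2r+1)$ for $i>i_0$, and take $\eta$ small. Summation shows that the entropy of $\mathcal B$ at radius $t$ is at most $Ct^{-2/(2r+1)}$.

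Now let $t^2=a^{1/(r+1)}$ and $S=\sup\{\langle\epsilon,z\rangle:z\in a\mathcal B,\ |z|\le t\}$. Dudley's entropy bound [13, §2.2] gives
$$(\mathbb ES^2)^{1/2}\le C\int_0^t(a/s)^{1/(2r+1)}\,ds\le Ct^2 .$$
By convexity $\langle\epsilon,z\rangle\le S\max(1,|z|/t)$ on $a\mathcal B$. So the supremum in question is at most $S+S^2/(4t^2)$. ∎

**LEMMA 3.4.** *Suppose $\mathcal S\subset\mathcal D$ and $K(\mathcal S)\subset W+a\mathcal B$, with $W$ a linear space and $\mathcal B$ an $r$-body. Then*
$$\mathbb E\sup_{G'\in\mathcal S}\big(\Gamma(G')+c\|\Delta\|_2^2\big)\le\frac Cn\Big(1+\dim W+(na^2)^{1/(2r+2)}\Big)+2\beta^2 .$$

**Proof.** We symmetrize with a quadratic offset, as in [8]. The function $\tilde\ell(z)=\ell(z)+cz^2$ is Lipschitz on the range of $z$, and
$$(M_n-M)\ell(z)-2cMz^2=(M_n-M)\tilde\ell(z)-c(M_n+M)z^2 .$$
Replace $M$ by the mean over a second sample, and interchange paired observations at random. The expected supremum is then at most
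$$\frac2n\,\mathbb E\sup\sum_i\big(\epsilon_i\tilde\ell(z(X_i))-cz(X_i)^2\big).$$
The contraction principle [9, Lemma 5] states that this does not decrease if $\tilde\ell(z(X_i))$ is replaced by $z(X_i)$ times the Lipschitz constant, whatever term free of the signs is added. The vectors $(z(X_i))_{i\le n}$ lie in $W'+a\sqrt n\,\mathcal B'$, where $\dim W'\le1+\dim W$ and $\mathcal B'$ is a Euclidean $r$-body. Apply Lemma 3.3 and (3.2). ∎

**THEOREM 3.5.** *Let* (H1) *hold. For $f\in L^2$ and $G\in\mathcal D$,*
$$\|Pf-f_G\|_\infty\le C\|f-f_G\|_2^{2r/(2r+1)} . \tag{3.4}$$
*Let $\hat f$ be a least squares estimator with $b\le n^{-1/(2r)}$, or, if* (H2) *also holds, a maximum likelihood estimator. Then for every $G\in\mathcal D$,*
$$\mathbb E\|\hat f-f_G\|_2^2\le Cn^{-(2r+1)/(2r+2)},\qquad\mathbb E\|\hat f-f_G\|_\infty\le Cn^{-r/(2r+2)} .$$
*For other bandwidths the first of these bounds holds with $Cb^{2r}$ added.*

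**Proof.** Inequality (3.4) follows from (1.2) and Lemma 3.1. Apply Lemma 3.2 with $E=[0,1]$ and Lemma 3.4 with $\mathcal S=\mathcal D$. Since $\Gamma(\hat G)\ge-1/n$ and $\beta\le Cb^r$, we obtain the $L^2$ bounds. Lemma 3.1 and Jensen's inequality give the uniform one. ∎

## 4. Example.

The construction has three parameters. First $\theta>0$ is taken small. Then $A$ is taken to be a large power of 2, and finally $B$ a much larger power of 2. From now on $c$ and $C$ do not depend on these parameters unless we say so or attach a subscript. Put
$$h_j=B^{-j},\qquad w_j=Ah_j\qquad(j\ge1).$$
We use the Rudin–Shapiro signs $s_0,s_1,\dots$, which satisfy $|\sum_{l<N}s_le^{ilx}|\le5\sqrt N$ for all $N$ and $x$ [10].

Let $\omega\le1$ be a smooth positive density which is constant on $[-20,20]$ and proportional to $x^{-2}$ for large $|x|$. Then $|\omega^{(m)}|\le C\omega$.

*The part which fits the noise.* Put $a_l=1$ if $1/h_j\le l<2/h_j$ for some $j$, and $a_l=A^{-r-1}$ otherwise. Define
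$$Q(x)=\sum_{l\ge1}s_la_l\,l^{-r-1/2}\cos lx .$$
Let $\kappa$ be the indicator of $[3,3+4\pi]$ convolved with a smooth density supported in $[-1,1]$. Then $\int\kappa Q=0$.

*The matched part.* Let $\mu_0$ be the uniform distribution on $[\frac14,\frac34]$. Let $\mu_+$ and $\mu_-$ be its Gauss quadrature rules with $m$ and $m+1$ nodes. These are probability measures with no common node, and they share the moments of $\mu_0$ of order less than $m$. Convolve all three measures with one smooth density supported in $[-\theta,\theta]$, obtaining densities $g_0,g_+,g_-$.

Choose a smooth $\chi$ with $|\chi|\le1$ and $\int\chi=0$, which equals $\pm1$ on the support of $g_\pm$ and vanishes farther than $5\theta$ from the nodes. Put
$$\chi_j(u)=\sum_{0\le i<1/w_j}s_i\,\chi(u/w_j-i),\qquad\rho=A^{-1}\sum_{j\ge1}h_j^r\chi_j .$$
The intervals $[iw_j,(i+1)w_j]$ are the *cells* of $\chi_j$.

With a small constant $c_0>0$, our kernel is

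$$k=\omega+q,\qquad q(x)=c_0\kappa(x)Q(x)+\rho(-x). \tag{4.1}$$

**LEMMA 4.1.** *The function $k$ is a density satisfying* (H1) *and* (H2) *with constants independent of $\theta,A,B$. Moreover*
$$|\hat q(\xi)|\le|\xi|^{-r-1/2}\Big(C_\theta A^{-r-1}+C\sum_j\mathbf 1\{\tfrac12\le h_j|\xi|\le4\}\Big)+C(1+|\xi|)^{-m}, \tag{4.2}$$
*so that $|\hat q(\xi)|$ and $|\hat k(\xi)|$ are at most $C|\xi|^{-r-1/2}$.*

*Let $\nu$ be a signed measure on $[0,1]$ of total mass zero, and let $J=[5,5+2\pi]$. Then*
$$\int_Jk*\nu=0,\qquad\int_J(k*\nu)^2=\pi c_0^2\sum_{l\ge1}a_l^2\,l^{-2r-1}|\hat\nu(l)|^2 . \tag{4.3}$$
*In particular $K$ is injective on $\mathcal D$. For smooth $y$ supported in $[0,1]$ and $t>0$,*
$$\Big|\int y\,d\nu\Big|\le CA^{r+1}t^{-r-1/2}\big(\|y\|_2+t^m\|y^{(m)}\|_2\big)\|k*\nu\|_2 . \tag{4.4}$$

**Proof.** By partial summation, the block $2^i\le l<2^{i+1}$ of $Q$ is bounded by $C2^{-ir}$. By Bernstein's inequality, its product with $\kappa$ has $m$th derivative bounded by $C2^{i(m-r)}$. Once $A^m\ge\|\chi^{(m)}\|_\infty$, the $j$th term of $\rho$ and its $m$th derivative are bounded by $h_j^r$ and $h_j^{r-m}$.

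On an interval of length $t$, discard the terms whose scale $2^{-i}$ or $h_j$ is at most $t$, and replace the others by Taylor polynomials. The error is at most $Ct^r$. As $q$ is supported in $[-1,17]$, this proves (H1). For small $c_0$ and large $A$ we have $|q|\le\omega/2$, and $\int q=0$. So $k$ is a density satisfying (H2).

The signs give $|\hat\chi_j(\xi)|\le5w_j^{1/2}|\hat\chi(w_j\xi)|$, and hence $|\hat\rho(\xi)|\le C_\theta A^{-r-1}|\xi|^{-r-1/2}$. The transform of $\kappa Q$ is a sum of multiples of $\hat\kappa(\xi\pm l)$. Since $\hat\kappa$ decreases rapidly, the terms with $l\notin[|\xi|/2,2|\xi|]$ total at most $C(1+|\xi|)^{-m}$. The others total at most $C|\xi|^{-r-1/2}$ times their largest $a_l$. This proves (4.2).

On $J$ we have $k*\nu=c_0Q*\nu$, so (4.3) follows from Parseval's identity. For (4.4), expand $y$ in a Fourier series of period $2\pi$. Then use the Cauchy–Schwarz inequality, (4.3), and $l^{r+1/2}\le t^{-r-1/2}(1+(tl)^m)$. ∎

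We next define the priors. Fix a large $j$, and write $h=h_j$ and $w=w_j$. The symbol $o(1)$ refers to $j\to\infty$. Let $U$ and $V$ have densities
$$\sum_{0\le i<1/w}g_0(u/w-i)\qquad\text{and}\qquad\sum_{0\le i<1/w}g_{s_i}(u/w-i),$$
and let $v$ be the density of $V-U$. Then $\chi_j=1$ on the support of $V$. Also $\chi_j$ vanishes off a set $E$ made of $(2m+1)/w$ intervals of length $10\theta w$.

The density of $U$ is at most 2, and it equals 2 on the middle quarter of each cell. Fix a smooth nonzero $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and with vanishing moments of order less than $m$. Put $\psi_i=\psi(\cdot/h-i)$ for the $1/(4h)$ indices $i$ such that $[ih,(i+1)h]$ lies in a middle quarter. For signs $\sigma=(\sigma_i)$ put $v_\sigma=\sum_i\sigma_i\psi_i$. Then $U+\lambda v_\sigma$ is a prior for $0\le\lambda\le1$.

Write $\|y\|_\omega=\|y/\sqrt\omega\|_2$. Note that $\|y\|_2\le\|y\|_\omega$ and $M(Ty)^2\le C\|y\|_\omega^2$.

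**LEMMA 4.2.** *For large $j$ and all $\sigma$,*
$$\|k*v\|_\omega\le\theta h^{r+1/2},\qquad\|k*v_\sigma\|_\omega\le Ch^{r+1/2},\qquad|k*v|+|k*v_\sigma|\le Cw^r\omega .$$

**Proof.** The last bound is (3.1), applied to each piece of $v$ and $v_\sigma$.

Since moments vanish on each cell, $v=w^m\tilde v^{(m)}$ for a function $\tilde v$ supported in $[0,1]$. Both $\tilde v$ and $w^mv^{(m)}$ are bounded by $C_\theta$. Hence $|\omega*v|\le C_\theta w^m\omega$, and

$$\int|\hat v(\xi)|^2\big(|w\xi|^{-2m}+|w\xi|^{2m}\big)\,d\xi\le C_\theta . \tag{4.5}$$

The function $q*v$ is supported where $\omega$ is constant. So (4.2) and (4.5) give
$$\|k*v\|_\omega\le C_\theta\Big(A^{-r-1}w^{r+1/2}+\sum_ih_i^{r+1/2}\min(h_i/w,\,w/h_i)^m+w^m\Big).$$
Since $m\ge r+1$, this is at most $C_\theta(A^{-1/2}+A^mB^{-1/2}+o(1))h^{r+1/2}$. Choosing $A$ and then $B$ gives the first bound.

For $v_\sigma$, the bound on the convolution with $\omega$ and (4.5) hold with $h$ for $w$ and $C$ for $C_\theta$. Together with $|\hat q(\xi)|\le C|\xi|^{-r-1/2}$, they give the second bound. ∎

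The next lemma isolates the contribution of $\chi_j$ at the origin. For a set $F$, let $\chi_i^F$ be $\chi_i$ with the terms whose cells meet $F$ deleted.

**LEMMA 4.3.** *Let $C_1\ge1$ be given, and let $B$ be large enough in terms of $C_1,\theta,A$. For each $\tau_1>0$ there is $\zeta_0>0$ with the following property. Let $F$ be a fixed finite union of intervals, possibly empty, of total length at most $\zeta_0$. Let $j$ be large and $\tau_1\le\tau\le1$. If $\nu$ is a difference of two priors with*
$$\|k*\nu\|_2\le C_1\tau h^{r+1/2},\qquad|\nu|(F^c)\le3\tau,$$
*then*
$$A\,(k*\nu)(0)\ge h^r\Big(\int\chi_j^F\,d\nu-\frac{\theta\tau}2\Big).$$

**Proof.** By (4.1), $A(k*\nu)(0)=\sum_ih_i^r\int\chi_i\,d\nu$. Suppose $y$ is a sum of terms of $\chi_i$ whose cells have total length $\zeta$. Then (4.4) with $t=h_i$ gives
$$\Big|\int y\,d\nu\Big|\le CC_1A^{r+1}\zeta^{1/2}\,\tau\,(h/h_i)^{r+1/2}.$$
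So the indices $i<j$ contribute at most $CC_1A^{r+1}B^{-1/2}\tau h^r$ in absolute value. The functions $\chi_i^F$ with $i>j$ vanish on $F$, and so contribute at most $CB^{-r}\tau h^r$. For large $B$ these two amounts total at most $\theta\tau h^r/4$.

For $i\ge j$ and large $j$, the cells of $\chi_i-\chi_i^F$ have total length at most $2\zeta_0$. These functions therefore contribute at most
$$h^r\sum_{l\ge0}B^{-lr}\min\big(2,\ CC_1A^{r+1}\zeta_0^{1/2}B^{l(r+1/2)}\big).$$
By dominated convergence this is at most $\theta\tau_1h^r/4$ if $\zeta_0$ is small. Only $\chi_j^F$ remains. ∎

## 5. The lower bound.

Let $\mathcal O\subset\mathcal D$ be open and nonempty. It contains a finitely supported prior with atoms in $(0,1)$. Spread each atom uniformly over an interval centred at it, using intervals of equal length and of total length $\zeta$. Call the resulting prior $H$, and the union of the intervals $F$.

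There is $\tau_0\in(0,1)$ such that $(1-\tau)H+\tau G'\in\mathcal O$ for all $\tau\le\tau_0$, all small $\zeta$, and all $G'\in\mathcal D$. Put $\tau_1=\tau_0B^{-r-1}$. Fix $\zeta$ so small that also $\zeta\le\zeta_0$ and $\zeta^r\le\theta\tau_1$. The constant $C_1$ of Lemma 4.3 is specified in Step 3 below. It does not depend on $\theta,A,B$ or $\mathcal O$, so the kernel does not depend on $\mathcal O$.

Write $t_n=n^{-1/(2r+2)}$.

**PROPOSITION 5.1.** *There are $c_2,c_*>0$, depending on the kernel and on $\mathcal O$, such that for all large $n$ some $G\in\mathcal O$ has the following property. If $\hat f$ is a maximum likelihood estimator, or a least squares estimator with $b\le c_2t_n$, then*
$$\Pr\nolimits_G\{f_G(0)-\hat f(0)\ge c_*t_n^r\}\ge\tfrac12 .$$

**Proof.** Choose $j$ so that $\tau=n^{-1/2}h^{-r-1}$ lies in $(\tau_1,\tau_0]$. Then $t_n=\tau^{1/(r+1)}h$. Put
$$G=(1-\tau)H+\tau V,\qquad\delta^2=\tau^2h^{2r+1}=\frac1{nh}.$$
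The density $g$ of $G$ is bounded independently of $n$. Since $|1-\hat\phi(\xi)|\le C|\xi|^{r+1/2}$, Lemma 4.1 gives

$$\beta\le Cb^{r+1/2}\|g\|_2 . \tag{5.1}$$

Choose $c_2\le1$ so small that $\beta\le\theta\delta$, and that $\hat\phi(bl)\ge\frac12$ for $0\le l\le2/h$.

*Step 1. Spreading the prior improves the criterion.* Put $y_i=T(k*\psi_i)$ and $Z_i=(M_n-M)y_i$. By (3.1), $|y_i|\le Ch^{r+1}$. We claim that $\operatorname{Var}y_i(X)\ge ch^{2r+2}$.

For least squares, $y_i=2k*(\phi_b*\psi_i)$ has integral zero over $J$, and $f_G\ge c$ on $J$. So the variance is at least $c\int_Jy_i^2$. For likelihood the variance is $\int(k*\psi_i)^2/f_G$. In both cases (4.3) bounds it below by
$$c\sum_{1/h\le l<2/h}l^{-2r-1}h^2|\hat\psi(hl)|^2\ge ch^{2r+2},$$
since $\hat\psi$ is entire and not zero. This proves the claim.

By the Berry–Esseen theorem, $\Pr\{|Z_i|\le ch^{r+1}n^{-1/2}\}\le1/20$ for a suitable $c$ and large $n$. By Markov's inequality, with probability at least $0.9$ at least half of the $|Z_i|$ exceed this threshold. In that event $\tau\sum_i|Z_i|\ge c\delta^2$.

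Consider the priors $G_\sigma=(1-\tau)H+\tau(U+\lambda v_\sigma)$, where $\theta\le\lambda\le1$. For them $\Delta_\sigma=\tau k*(\lambda v_\sigma-v)$. With $z_\sigma=T\Delta_\sigma$, Lemma 4.2 gives
$$\|\Delta_\sigma\|_2^2+Mz_\sigma^2\le C\lambda^2\delta^2,\qquad z_\sigma^2\le s:=Cw^{2r}=o(1).$$
Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(nM_nz_\sigma^2/s)\le\exp(2nMz_\sigma^2/s)$. There are $2^{1/(4h)}$ choices of $\sigma$, so
$$\mathbb E\max_\sigma M_nz_\sigma^2\le2\max_\sigma Mz_\sigma^2+\frac s{nh}\le C\lambda^2\delta^2$$
for large $n$. Also $\tau(M_n-M)T(k*v)$ has standard deviation at most $C\delta n^{-1/2}=o(\delta^2)$.

Take $\sigma_i$ to be the sign of $Z_i$ and use (3.3). With probability at least $0.8-o(1)$ we get $\max_{\mathcal D}\Gamma\ge(c\lambda-C\lambda^2)\delta^2$. Fix $\lambda$ small. Since $1/n=o(\delta^2)$, with the same probability

$$\Gamma(\hat G)\ge c_1\delta^2, \tag{5.2}$$

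where $c_1>0$ does not depend on $\theta,A,B$ or $\mathcal O$.

*Step 2. Priors which stay on $E\cup F$ improve it less.* Put
$$\mathcal S_1=\{G':G'(F^c)\le2\tau\},\qquad\mathcal S_2=\{G'\in\mathcal S_1:G'(F^c\setminus E)\le\theta\tau\}.$$
Both sets contain $G$, so the suprema over them in Lemma 3.4 are nonnegative.

Split a member of $\mathcal S_2$ into its parts on $F$, on $E\setminus F$, and on the remainder. Apply Lemma 3.2 with the sets $F$, $E$ and $[0,1]$ respectively. This gives $K(\mathcal S_2)\subset W+a\mathcal B$, where
$$\dim W\le\frac C{Ah}+O(1),\qquad a\le\zeta^r+C\tau\theta^r+\theta\tau\le C(\theta+\theta^r)\tau .$$
As $(n\tau^2)^{1/(2r+2)}=1/h$, Lemma 3.4 gives
$$\mathbb E\sup_{\mathcal S_2}\Gamma\le C\big(A^{-1}+(\theta+\theta^r)^{1/(r+1)}+\theta^2+o(1)\big)\delta^2 .$$
For small $\theta$ and large $A$ this is less than $c_1\delta^2/10$. So with probability at least $0.9$,

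$$\sup_{\mathcal S_2}\Gamma<c_1\delta^2 . \tag{5.3}$$

*Step 3. The error in $L^2$ is small.* In the same way $K(\mathcal S_1)\subset W+3\tau\mathcal B$, now with $\dim W=O(1)$. By Lemma 3.4 and Markov's inequality there is a constant $C_1\ge1$ such that, for large $n$ and with probability at least $0.9$,

$$\|\Delta\|_2\le C_1\delta\quad\text{for every }G'\in\mathcal S_1\text{ with }\Gamma(G')\ge0 . \tag{5.4}$$

By Theorem 3.5, $\|\hat f-f_G\|_2\to0$ in probability. Since $K^{-1}$ is uniformly continuous on $K(\mathcal D)$, the Lévy distance between $\hat G$ and $G$ tends to zero in probability. The densities of the priors $G$ are uniformly bounded, and $F$ is a fixed finite union of intervals. Hence with probability tending to one,

$$|\hat G(F^c)-G(F^c)|\le\theta\tau/8 . \tag{5.5}$$

*Step 4. The error at the origin is large.* The events (5.2)–(5.5) hold together with probability at least $0.6-o(1)$. Suppose they hold. Then $\hat G\in\mathcal S_1$ by (5.5), and $\hat G\notin\mathcal S_2$ by (5.2) and (5.3). Therefore
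$$\hat G(F^c\setminus E)>\theta\tau,\qquad\|\hat f-f_G\|_2\le C_1\tau h^{r+1/2}.$$
Since $\chi_j=1$ on the support of $V$, we have $\int\chi_j^F\,dG=G(F^c)-o(1)$. On the other hand $\int\chi_j^F\,d\hat G\le\hat G(E\setminus F)$. By (5.5),
$$\int\chi_j^F\,d(G-\hat G)\ge\hat G(F^c\setminus E)-\theta\tau/8-o(1)\ge3\theta\tau/4 .$$
Lemma 4.3 now gives $f_G(0)-\hat f(0)\ge\theta\tau h^r/(4A)\ge\theta\tau_1t_n^r/(4A)$. ∎

With a larger bandwidth, the window erases the difference between $U$ and $V$.

**PROPOSITION 5.2.** *There is $c_*>0$ such that, for all large $n$ and every least squares estimator with $c_2t_n\le b\le1$, some $G\in\mathcal O$ satisfies*
$$\Pr\nolimits_G\{|\hat f(0)-f_G(0)|\ge c_*t_n^r\}\ge\tfrac13 .$$

**Proof.** In this proof $C$ may depend on the kernel and on $\mathcal O$, but not on the small number $\eta>0$. Let $j$ be the least index with $h_j\le\eta t_n$. Put
$$G=(1-\tau_0)H+\tau_0V,\qquad G'=(1-\tau_0)H+\tau_0U .$$
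For small $\theta$ we have $\int\chi_jv\ge1-2|E|\ge\frac12$. Lemma 4.2, and Lemma 4.3 with the empty set in place of $F$, give

$$f_G(0)-f_{G'}(0)\ge\tau_0h^r/(4A). \tag{5.6}$$

Draw independent pairs $(X_i,X_i')$ with marginal densities $f_G$ and $f_{G'}$, coupled so that $\Pr\{X_i\ne X_i'\}\le\|f_G-f_{G'}\|_1\le Ch^r$. Let $f_n,f_n'$ be the two window estimators, and $\hat f,\hat f'$ the two least squares estimators.

The mean of $f_n-f_n'$ is $\tau_0\phi_b*k*v$. Bounded variation gives $|\hat\phi(\xi)|\le C|\xi|^{-1/2}$. So by Lemma 4.1 and (4.5), this mean has $L^2$ norm at most
$$Cb^{-1/2}h^{r+1}\le C\eta^{1/2}h^{r+1/2}.$$
The expected squared distance of $f_n-f_n'$ from its mean is at most $Ch^r/(nb)=o(h^{2r+1})$.

By convexity, $\|\hat f-Pf_n\|_2^2\le\|f_n-\hat f\|_2^2-\|f_n-Pf_n\|_2^2\le1/n$, and likewise for $\hat f'$. As $P$ is nonexpansive, $\|\hat f-\hat f'\|_2\le C\eta^{1/2}h^{r+1/2}$ with probability tending to one. Lemma 3.1 then gives
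$$|\hat f(0)-\hat f'(0)|\le C\eta^{r/(2r+1)}h^r .$$
For small $\eta$ this is at most half the right side of (5.6). So with probability tending to one, at least one of the two estimators errs by $\tau_0h^r/(16A)$ or more. For one of the two priors this happens with probability at least $\frac13$. Finally, $h>\eta t_n/B$. ∎

The priors used in both propositions have densities bounded independently of $n$ and $b$. We have therefore proved our main result.

**THEOREM 5.3.** *Let $r>0$, an integer $m\ge r+1$ and a window $\phi$ be given. There is a kernel satisfying* (H1) *and* (H2)*, with $K$ injective on $\mathcal D$, which has the following property. For every nonempty open $\mathcal O\subset\mathcal D$ there are $c_*>0$ and $n_0$ such that, if $n\ge n_0$ and $\hat f$ is a maximum likelihood estimator or a least squares estimator with any nonrandom bandwidth $b\in[0,1]$, then*
$$\Pr\nolimits_G\big\{|\hat f(0)-f_G(0)|\ge c_*n^{-r/(2r+2)}\big\}\ge\tfrac13$$
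*for some $G\in\mathcal O$ whose density is bounded by $1/c_*$.*

For this kernel and the estimators of Theorem 3.5, the maximal risk thus has the exact order (1.3), both at the origin and in the uniform norm. The loss also occurs at fixed priors.

**COROLLARY 5.4.** *For this kernel, fix a sequence $\hat f_n$ of estimators as in Theorem* 5.3 *and positive numbers $\gamma_n\to0$. For all $G$ outside a set of first category in $\mathcal D$,*
$$\Pr\nolimits_G\big\{|\hat f_n(0)-f_G(0)|>\gamma_nn^{-r/(2r+2)}\big\}>\tfrac14\quad\text{for infinitely many }n .$$

**Proof.** The value $f_G(0)$ is continuous in $G$, and so is the law of $n$ observations in total variation. Hence the set $\mathcal U_n$ of priors satisfying the inequality at $n$ is open. By Theorem 5.3 each set $\bigcup_{n\ge N}\mathcal U_n$ is dense. Apply Baire's theorem. ∎

Finally, the exponent in (3.4) cannot be raised, even for perturbations which are uniformly small.

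**COROLLARY 5.5.** *For this kernel, as $\varepsilon\to0$,*
$$\sup\big\{\|Pf-f_G\|_\infty:\ G\in\mathcal D,\ \|f-f_G\|_\infty\le\varepsilon,\ \|f-f_G\|_2\le\varepsilon\big\}\asymp\varepsilon^{2r/(2r+1)} .$$

**Proof.** The upper bound is (3.4). For the lower bound, constants may depend on the kernel. Let $\eta$ be small and then $R$ large, and let $n$ be least with $Rt_n^{r+1/2}\le\varepsilon$. Apply Theorem 5.3 with $\mathcal O=\mathcal D$, $b=\eta t_n$ and $\hat f=Pf_n$.

Put $e=f_n-\phi_b*f_G$. Expanding the moments of this mean of independent centred terms gives
$$\mathbb E\|e\|_2^2\le\frac C{nb},\qquad\mathbb E\|e\|_4^4\le\frac C{(nb)^2},\qquad\text{where }\frac1{nb}=\frac{t_n^{2r+1}}\eta .$$
Let $e^*$ be $e$ truncated to $[-\varepsilon,\varepsilon]$, so that $\|e-e^*\|_2\le\|e\|_4^2/\varepsilon$. For large $R$, with probability more than $\frac23$ we have both $\|e\|_2\le\varepsilon$ and $\|e-e^*\|_2\le\eta t_n^{r+1/2}$.

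Fix such an outcome for which also $|Pf_n(0)-f_G(0)|\ge c_*t_n^r$. Then $f=f_G+e^*$ is admissible. By (5.1), $\|f-f_n\|_2\le(\eta+C\eta^{r+1/2})t_n^{r+1/2}$. For small $\eta$, nonexpansiveness and Lemma 3.1 give $\|Pf-Pf_n\|_\infty\le c_*t_n^r/2$. Hence $|Pf(0)-f_G(0)|\ge c_*t_n^r/2$, which has the required order. ∎

REMARKS. 1. The loss is not forced by the requirement that the estimator be a mixture. A point of $K(\mathcal D)$ nearest to $f_n$ in the uniform norm is within $2\|f_n-f_G\|_\infty$ of $f_G$. It therefore keeps the rate $(n^{-1}\log n)^{r/(2r+1)}$. Fitting in the uniform norm is in the spirit of Blum and Susarla [4].

2. For our kernel the estimators of Theorem 3.5 have the minimax rate in $L^2$. To see this, take $h\asymp t_n$ and consider the priors $U+\lambda v_\sigma$. By Lemma 4.2 their mixtures have mutual $\chi^2$ divergences at most $C\lambda^2h^{2r+1}$. By (4.4) with $y=v_\sigma-v_{\sigma'}$ and $t=h$, two of the mixtures are at least $c_A\lambda h^{r+1/2}$ apart in $L^2$ when $\sigma$ and $\sigma'$ differ in an eighth of their places. The Varshamov–Gilbert bound and Fano's inequality, with $\lambda$ small, give the claim.

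## 6. Concluding remarks.

Projections of density estimators on classes of mixtures were taken up again by Battey and Liu [2]. Global rates for maximum likelihood in mixture models were derived by van de Geer [12] from the entropy of convex hulls, following Ball and Pajor [1]. Section 3 adapts that method, and we claim little novelty for it.

The new results are the example and the lower bounds. The device of showing that a minimum contrast estimator must fit the noise goes back to Birgé and Massart [3]. Chatterjee [5] gave a convex set over which least squares is not minimax. Those examples concern global error. Here the estimator has the optimal global rate, the model is a single fixed location family on the line, and a power of $n$ is still lost at a fixed point near which all the mixtures are bounded away from zero. For convex decreasing densities, by contrast, least squares and maximum likelihood attain the optimal pointwise rate under local curvature conditions [7]. Theorem 5.3 shows that no comparable theorem for location mixtures can rest on Hölder smoothness, positivity and identifiability of the kernel alone. We know of no earlier example of this kind.

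Our kernel is built for the purpose, and the lower bound says nothing about the normal kernel of [11]. We have not treated bandwidths chosen from the data, or projections in $L^p$ for $p\ne2$.
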